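# Tight Bounds for Stochastic Online Scheduling with Precedence Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of scheduling $n$ jobs with independent random processing times on $m\le n$ identical machines when a job is revealed only after its predecessors have finished. The objective is the expected total (weighted) completion time. Megow and Vredeveld left a gap of order at least $m$ between lower and upper bounds, and we close it.

For arbitrary weights we obtain the guarantee $(1+o(1))\,n/m$, with or without preemption. For equal weights we obtain $(1+o(1))\sqrt{n/(2m)}$ if preemption is allowed or the coefficients of variation are bounded. As $n/m\to\infty$, both guarantees are optimal among deterministic policies.

For equal weights without preemption, we determine the best guarantee of a randomized policy, up to a constant factor, for every bound on the coefficients of variation. For arbitrary distributions with finite means it is $\Theta(\min\{(n/m)^{2/3},\sqrt n/m^{1/4}\})$.

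## 1 Introduction

Minimizing the total weighted completion time under precedence constraints is a central problem of scheduling theory. We treat a version with two sources of uncertainty: processing times are random, and the precedence graph is discovered only as jobs finish. Any visible job may then hide many important successors.

The best known guarantees for this version, due to Megow and Vredeveld [12], come from a policy that uses just one of the $m$ machines. They also showed that filling the other machines greedily does not close the gap, because long jobs may occupy them just before urgent work appears. We show how to profit from all machines by tying the start of each job to the idle time accumulated so far.

### 1.1 Problem definition

An instance consists of $m$ identical machines and a set $\mathcal J$ of $n\ge m$ jobs with a partial order $\prec$. We put $\nu=n/m$. Job $j$ has a weight $w_j\ge0$ and a random processing time $P_j\ge 0$ with finite mean $\mu_j$. The $P_j$ are independent. The parameter $\Delta$ satisfies $\mathrm{Var}[P_j]\le\Delta\mu_j^2$ for all $j$, and $\Delta=\infty$ stands for no restriction.

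A job is *available* if it is unfinished and all its predecessors have finished. An online policy knows $m$, and it learns of a job, its weight and its distribution when the job becomes available. Start and completion times are denoted by $S_j$ and $C_j$. Jobs that start at the same instant are started one after the other, and a job of length zero also needs an idle machine. In the preemptive setting we admit processor sharing, as usual.

A policy has *performance guarantee* $\rho$ if, on every instance, its value $\mathbb E[\sum_jw_jC_j]$ is at most $\rho\cdot\mathrm{OPT}$. Here $\mathrm{OPT}$ is the expected value of an optimal non-anticipatory policy that knows the instance. The instance is fixed before any random outcome is drawn. None of our policies needs to know $n$ or $\Delta$.

We write $y(A)=\sum_{k\in A}y_k$ and $\mathbb E[X;\mathcal E]=\mathbb E[X\mathbf 1_{\mathcal E}]$. All constants hidden in asymptotic notation are absolute.

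### 1.2 Previous work

Erlebach, Kääb, and Möhring [4] analyzed the shortest processing time rule for deterministic jobs on one machine. They obtained the guarantees $n$ for arbitrary weights and $2\sqrt n$ for equal weights. The closest work to ours extends their analysis.

**Theorem 1** (Megow and Vredeveld [12]). *Always running an available job of least mean, on one machine only, has guarantee $n$. For equal weights without preemption it has guarantee*
$$\tfrac12(m-1)(\Delta-1)+\tfrac12\sqrt{(m-1)^2(\Delta-1)^2+8mn}.$$
*For arbitrary weights and $m$ dividing $n-1$, no deterministic policy has a guarantee below $(n-1)/m$, and no randomized policy has one below $(n-1)/(m+1)$, with or without preemption.*

For equal weights, their lower bounds are $\frac23\sqrt\nu-\frac13$ for deterministic policies and $\Omega(\sqrt\nu)$ for randomized ones. They leave open the dependence on $m$, as well as the preemptive stochastic case with equal weights. We are not aware of later progress on these questions.

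Lassota et al. [10] study online precedence constraints with predictions. They also note that the competitive ratio of Round Robin on one machine is at most the width of the order. If the graph is known, preemptive non-clairvoyant algorithms achieve constant ratios [5, 9], and non-preemptive policies achieve guarantees that depend on $\Delta$ [14].

High variance is an obstacle even without precedence constraints, and Bernoulli jobs are the standard hard examples [3, 8]. In that offline setting with equal weights, Im, Moseley, and Pruhs [8] give an $O(\log^2n+m\log n)$-approximation. Gupta, Moseley, and Zhou [7] give an $\tilde O(\sqrt m)$-approximation for Bernoulli jobs. Fluctuations of order $\sqrt m$ in the number of long jobs matter in their analysis, as they do in ours.

### 1.3 Our results

We give a deterministic non-preemptive policy, WAIT, that uses only expected processing times.

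- For arbitrary weights its guarantee is $\nu+4\nu^{2/3}$ (Theorem 3).
- For equal weights in the non-preemptive setting its guarantee is $\sqrt{\nu/2}+9\nu^{3/8}+4\Delta$ (Theorem 6).

For equal weights with preemption, Round Robin achieves $\sqrt{\nu/2}+5\nu^{1/3}$ for all distributions (Theorem 7). The leading terms $\nu$ and $\sqrt{\nu/2}$ are optimal for deterministic policies (Theorems 1 and 14). The second of these improves on [12] even for $m=1$.

Our main result settles the non-preemptive problem with equal weights. Let
$$D=\min\{1+\Delta,\nu\},\qquad \rho^*=\sqrt\nu+\min\bigl\{(D\nu)^{1/3},\ m^{1/4}\sqrt\nu\bigr\}.$$
For all $n\ge m$ and $\Delta\in[0,\infty]$, the best guarantee of a randomized online policy is $\Theta(\rho^*)$ (Theorems 12 and 15).

| Setting | Lower bound [12] | Upper bound [12] | Tight bound |
|---|---|---|---|
| arbitrary weights | $(n-1)/m$ | $n$ | $(1+o(1))\,\nu$ |
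| equal weights, non-preemptive, $\Delta\le1$ | $\frac23\sqrt\nu-\frac13$ | $\sqrt{2mn}$ | $(1+o(1))\sqrt{\nu/2}$ |
| equal weights, preemptive, $\Delta=\infty$ | $\frac23\sqrt\nu-\frac13$ | $n$ | $(1+o(1))\sqrt{\nu/2}$ |
| equal weights, non-preemptive, $\Delta=\infty$, $m\ge2$ | $\Omega(\sqrt\nu)$ | $n$ | $\Theta(\min\{\nu^{2/3},m^{1/4}\sqrt\nu\})$ |

*Table 1: The first three rows concern deterministic policies as $\nu=n/m\to\infty$. The last row concerns randomized policies.*

## 2 Scheduling jobs with arbitrary weights

Let $I(t)$ be the total time in $[0,t]$ during which at least one machine is idle. A *clock policy* assigns numbers $0\le a_1(k)\le a_2(k)\le\cdots$ to each job $k$ when it is revealed, and applies the following non-preemptive rule.

> Suppose $i-1$ jobs have been started. As soon as a machine is idle and some available, unstarted job $k$ has $a_i(k)\le I(t)$, start such a job.

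Paying for a job with idle time is the idea of the offline Delay List algorithm of Chekuri et al. [1], which was used for stochastic jobs in [14]. Delays proportional to processing times are also common in scheduling with release dates; see, e.g., [11].

For a job $j$ we use the following notation.

- $L_j$ is the largest total realized processing time of a chain that ends in $j$.
- $\xi_j=\max_{l\preceq j}\mu_l$ is a variant of the threshold in [4, 12].
- $\mathcal B_j$ is the set of jobs started before $j$.
- $W_j=S_j-I(S_j)$ is the time before $S_j$ during which all machines are busy.

No schedule, preemptive or not, completes $j$ before $L_j$. Moreover, $\xi_j\le\mathbb E[L_j]$.

**Lemma 2** (Clock Lemma). *Consider a clock policy and a job $j$. If $k\in\mathcal B_j$ is the $i$-th job started, then*
$$a_i(k)\le\max_{l\preceq j}a_i(l)+L_j. \tag{1}$$
*Furthermore,*
$$C_j\le\max_{l\preceq j}a_n(l)+L_j+W_j, \tag{2}$$
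$$mW_j\le\sum_{k\in\mathcal B_j}\min\{P_k,W_j\},\qquad m\,\mathbb E[W_j]\le\mathbb E[\mu(\mathcal B_j)]. \tag{3}$$

*Proof.* Following Graham [6], build a chain backwards from $j$ by repeatedly passing to the predecessor that finishes last. At every time before $C_j$, some job of this chain is available.

Let $k\in\mathcal B_j\cup\{j\}$ be the $i$-th job started, and let $a=\max_{l\preceq j}a_i(l)$. Consider a time $s<S_k$ at which a machine is idle and $I(s)\ge a$. Fewer than $i$ jobs have been started, so the available chain job meets the starting condition and must be running. This job is not $j$. Hence $I(S_k)\le a+L_j-P_j$. This gives (1), and for $k=j$ it gives (2).

During the time counted by $W_j$, all machines run jobs of $\mathcal B_j$. Job $k$ runs for at most $\min\{P_k,W_j\}$ of this time, which proves the first part of (3). Whether $k\in\mathcal B_j$ is decided by the moment $k$ starts. This event is therefore independent of $P_k$, and the second part follows. ∎

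Let $\nu_i=\max\{1,i/m\}$. The policy WAIT is the clock policy with $a_i(k)=\nu_i^{1/3}\mu_k$. For this policy, (1) reads
$$\mu_k\le\xi_j+\nu_i^{-1/3}L_j. \tag{4}$$

**Theorem 3.** *WAIT satisfies $\mathbb E[C_j]\le(\nu+4\nu^{2/3})\,\mathbb E[L_j]$ for every job $j$. Hence it has guarantee $\nu+4\nu^{2/3}$ for arbitrary weights and distributions, even against a preemptive optimum that knows all realizations.*

*Proof.* By (2), (3) and (4),
$$\mathbb E[C_j]\le\nu^{1/3}\xi_j+\mathbb E[L_j]+\frac1m\sum_{i=1}^n\Bigl(\xi_j+(m/i)^{1/3}\,\mathbb E[L_j]\Bigr)\le\Bigl(\nu^{1/3}+1+\nu+\tfrac32\nu^{2/3}\Bigr)\mathbb E[L_j].$$
Since $\nu\ge1$, the claim follows. ∎

After padding with jobs of zero weight and length, Theorem 1 gives the deterministic lower bound $\lfloor(n-1)/m\rfloor\ge\nu-1$ for every $n$. Thus the leading term is optimal.

## 3 Scheduling jobs with equal weights

From now on $w_j=1$. Let $c_j$ be the expected completion time of $j$ under an optimal non-preemptive policy. Then $\mathrm{OPT}=\sum_jc_j$ and $c_j\ge\mathbb E[L_j]\ge\xi_j$.

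We need a classical volume bound; cf. [2]. Fix a realization $p$, a schedule, a set $A\subseteq\mathcal J$ and numbers $0\le y_k\le p_k$. Mark the first $y_k$ units of processing of each $k\in A$. Marked work is done at rate at most $m$, so the integral of time over this work is at least $y(A)^2/(2m)$. Therefore
$$\sum_{k\in A}y_kC_k\ge\frac{y(A)^2}{2m},\qquad\text{and without preemption}\qquad\sum_{k\in A}y_k\Bigl(S_k+\frac{y_k}2\Bigr)\ge\frac{y(A)^2}{2m}. \tag{5}$$

Put $\delta=\Delta(m-1)/m$, with $\delta=0$ whenever $m=1$. Part (a) of the next lemma is due to Möhring, Schulz, and Uetz [13]. Part (b) applies their argument to truncated processing times.

**Lemma 4.** *Let $A$ be a fixed set of jobs with means at most $x$.*

*(a) If $\delta<\infty$, then $\sum_{k\in A}\mu_kc_k\ge\mu(A)^2/(2m)-\delta x\mu(A)/2$.*

*(b) For $t>0$, the variable $F=\sum_{k\in A}\min\{P_k/t,1\}$ satisfies $\mathbb E[(F-m)^+]\le2x\,\mathrm{OPT}/t^2$.*

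*Proof.* Let $S_k^*$ be the start times of the optimal policy, and let $Q=\sum_{k\in A}P_kS_k^*$. As $S^*_k$ is independent of $P_k$, we have $\mathbb E[Q]=\sum_{k\in A}\mu_k(c_k-\mu_k)\le x\,\mathrm{OPT}$.

Taking $y_k=P_k$ in (5) gives $Q\ge\frac1m\sum_{k<l}P_kP_l-\frac{m-1}{2m}\sum_kP_k^2$, with sums over $A$. Hence $\mathbb E[Q]\ge\mu(A)^2/(2m)-\frac{1+\delta}2\sum_k\mu_k^2$, which implies (a).

Taking $y_k=\min\{P_k,t\}$ gives $Q\ge t^2F(F-m)/(2m)$. Since also $Q\ge0$, we get $Q\ge t^2(F-m)^+/2$, which implies (b). ∎

### 3.1 Bounded variance and preemption

To obtain the sharp constant, we treat separately the few jobs that finish very late in the optimum.

**Lemma 5.** *Let $b\in\mathbb R_{\ge0}^{\mathcal J}$ and $\gamma\ge0$. There is a concave non-decreasing function $f$ on $[0,\infty)$ with the following properties.*

*(i) If $y\in[0,x]^{\mathcal J}$ satisfies $\sum_{k\in A}y_kb_k\ge y(A)^2/(2m)-\gamma xy(A)/2$ for all $A\subseteq\mathcal J$, then $y(\mathcal J)\le mf(x)$.*

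*(ii) For $1\le\theta\le2$, we have $\sum_jf(\theta b_j)\le\bigl(\sqrt{\theta\nu/2}+4\nu^{1/3}+4\gamma\bigr)\,b(\mathcal J)$.*

*Proof.* Let $B=b(\mathcal J)$, $\tau=\nu^{1/3}B/n$, $T=\{k:b_k>\tau\}$ and $Z=b(T)$. Then $|T|\le n\nu^{-1/3}$. Define
$$f(x)=2\tau+2\gamma x+\sqrt{2xZ/m}.$$

For $A=\mathcal J\setminus T$, the sum in (i) is at most $\tau y(A)$. Thus $y(A)/m\le2\tau+\gamma x$. For $A=T$, the sum is at most $xZ$. Thus $v=y(T)/m$ satisfies $v(v-\gamma x)\le2xZ/m$, and so $v\le\gamma x+\sqrt{2xZ/m}$. This proves (i).

Applying Cauchy–Schwarz separately on $\mathcal J\setminus T$ and on $T$ gives
$$\sum_j\sqrt{2\theta b_jZ/m}\le\sqrt{2\theta\nu}\,\Bigl(\sqrt{Z(B-Z)}+\nu^{-1/6}Z\Bigr)\le\bigl(\sqrt{\theta\nu/2}+2\nu^{1/3}\bigr)B.$$
The other two terms of $f$ contribute at most $(2\nu^{1/3}+4\gamma)B$. ∎

**Theorem 6.** *For equal weights without preemption, WAIT has guarantee $\sqrt{\nu/2}+9\nu^{3/8}+4\delta$.*

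*Proof.* Assume $\delta<\infty$, and take $f$ from Lemma 5 with $b=c$ and $\gamma=\delta$. By Lemma 4(a), the vector $y_k=\mu_k\mathbf 1\{\mu_k\le x\}$ satisfies the condition in (i). So for every $x$, the jobs of mean at most $x$ have total mean at most $mf(x)$.

We split $\mathcal B_j$ by the position $i$ in the starting order and use (4). The jobs with $i\le m\nu^{3/8}$ have total mean at most $m\nu^{3/8}(\xi_j+L_j)$. Each of the others has mean at most $\xi_j+\nu^{-1/8}L_j$. By (2), (3) and Jensen's inequality,
$$\mathbb E[C_j]\le(\nu^{1/3}+1+2\nu^{3/8})\,c_j+f\bigl((1+\nu^{-1/8})c_j\bigr).$$
Now sum over $j$, apply (ii), and use $\sqrt{1+\nu^{-1/8}}\le1+\nu^{-1/8}/2$. ∎

With preemption, the variance is irrelevant. When $r$ jobs are available, Round Robin processes each of them at rate $\min\{1,m/r\}$.

**Theorem 7.** *In every realization, the total completion time of Round Robin is at most $\sqrt{\nu/2}+5\nu^{1/3}$ times that of any preemptive schedule.*

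*Proof.* Fix a realization $p$, and let $b_j\ge L_j$ be the completion times in the other schedule. Consider the chain of $j$ from the proof of Lemma 2. Until $C_j$, some job of this chain is always available, and no job has a higher rate than it.

Hence each job $k$ receives at most $y_k=\min\{p_k,L_j\}$ units of processing before $C_j$. The common rate equals one for at most $L_j$ time units before $C_j$, and at all other times all machines are busy. So $C_j\le L_j+y(\mathcal J)/m$.

By (5) and Lemma 5(i) with $\gamma=0$, we get $C_j\le b_j+f(b_j)$. Part (ii) with $\theta=1$ completes the proof. ∎

### 3.2 Arbitrary distributions

We return to the non-preemptive problem. The difficult case arises when slightly more than $m$ jobs of small mean turn out to be long. They block all machines, while the optimum has to postpone only a few jobs. To keep some machines free, we hold back jobs at random, with probabilities that reflect their tails.

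For $m=1$, the policy R-WAIT is WAIT. For $m\ge2$, which we now assume, it independently draws a *virtual size* $Y_k\in[\mu_k,m\mu_k]$ for each job, with
$$\Pr[Y_k>s]=\frac{\mathbb E[P_k;P_k>s]}{s}\qquad\text{for }\mu_k\le s<m\mu_k. \tag{6}$$
The right side is non-increasing, right-continuous and at most one, so this defines a distribution. R-WAIT is the clock policy with
$$a_i(k)=\min\{Y_k,\ \nu_i^2\mu_k\}.$$

Let $X_j=L_j+\max_{l\preceq j}a_n(l)$. By (2), $C_j\le X_j+W_j$. If $\xi_j=0$, then Lemma 2 gives $C_j=0$ almost surely. We ignore such jobs, so $X_j>0$.

Call $k\in\mathcal B_j$ *exceptional* if $k\prec j$, or if $k$ is the $i$-th job started and $\nu_i^2\mu_k<Y_k$. Let $V_j$ be the total processing time of the exceptional jobs. By (1), every other job of $\mathcal B_j$ has $\mu_k\le Y_k\le X_j$. Put $\Lambda=1+\ln\min\{m,\nu\}$.

**Lemma 8.** *We have $\mathbb E[X_j]=O(\Lambda c_j)$, $\mathbb E[X_j^{2/3}]=O(c_j^{2/3})$ and $\mathbb E[V_j]=O(m\Lambda c_j)$.*

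*Proof.* Let $H=\max_{l\preceq j}P_l$ and $s\ge2c_j$. Since $\mathbb E[H]\le c_j$, we have $\Pr[H\le s]\ge1/2$. The events that $l$ is the only job $\preceq j$ longer than $s$ are disjoint. By independence,
$$c_j\ge\mathbb E[H]\ge\tfrac12\sum_{l\preceq j}\mathbb E[P_l;P_l>s].$$
With (6), this gives $\Pr[\max_{l\preceq j}a_n(l)>s]\le2c_j/s$. This maximum never exceeds $\min\{m,\nu^2\}c_j$. Integrating the tail and using $\mathbb E[L_j]\le c_j$ yields the first two claims.

The optimum processes all predecessors of $j$ before $j$, so their total mean is at most $mc_j$. Whether a job $k$ is exceptional for the second reason is independent of $P_k$. By (1), these jobs have total mean at most $X_j\sum_i\nu_i^{-2}\le2mX_j$. Hence $\mathbb E[V_j]\le mc_j+2m\,\mathbb E[X_j]$. ∎

By concavity, the lemma implies
$$\sum_j\mathbb E\bigl[X_j^{1/2}\bigr]=O\bigl(\sqrt{n\,\mathrm{OPT}}\bigr),\qquad\sum_j\mathbb E\bigl[X_j^{2/3}\bigr]=O\bigl(n^{1/3}\mathrm{OPT}^{2/3}\bigr). \tag{7}$$

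To bound $W_j$, we condition on $(P_l,Y_l)_{l\preceq j}$. This fixes the value $x=X_j$ and the set $A=\{k\not\preceq j:\mu_k\le x\}$. It does not change the joint distribution of the variables of the jobs in $A$.

For $t>0$, call $k\in A$ *long* if $P_k\ge t$. This has probability $q_k\le x/t$. Let $N$ be the number of long jobs, and let $R$ be the number of long jobs with $Y_k>x$. Let $F$ be as in Lemma 4(b). Then $N\le F$, and
$$\Pr[F\ge m+h]\le\frac{2x\,\mathrm{OPT}}{ht^2}\qquad\text{for all }h>0. \tag{8}$$

If $W_j\ge2t$, then (3) gives $2m\le\sum_{k\in\mathcal B_j}\min\{P_k/t,2\}$. The exceptional jobs contribute at most $V_j/t$ to this sum. Every other job lies in $A$, has $Y_k\le x$, and contributes at most $\min\{P_k/t,1\}+\mathbf 1\{P_k\ge t\}$. Thus
$$W_j\ge2t\quad\Longrightarrow\quad F+N-2R\ge2m-V_j/t. \tag{9}$$

We use (9) in two ways. The first rests on the fact that $N$ cannot often come close to $m$ without sometimes exceeding it by order $\sqrt m$.

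**Lemma 9.** *Let $m\ge2$ and $h=\lceil\sqrt m/4\rceil$. If $N$ counts the successes in independent trials with probabilities $q_k\le q$, then*
$$\Pr[N>m-h]=O\bigl(\Pr[N\ge m+h]^{2/3}+(hq)^2\bigr).$$

*Proof.* Put $r=m-h+1$, $d=2h-1$ and $r^\pm=r\pm(2d-1)$. Then $r+d=m+h$, $r^-=m-5h+4\ge m/2$ and $d^2\le3m/2$. Hence
$$\kappa:=(r^+/r^-)^d\le e^{8d^2/m}\le e^{12}.$$
Let $\lambda=\mathbb E[N]$, $p=\Pr[N\ge r]$ and $p'=\Pr[N\ge r+d]$. We may assume $p>0$.

Since $\mathbb E[N(N-1)\cdots(N-2d+1)]\le\lambda^{2d}$, Markov's inequality gives $p\le(\lambda/r^-)^{2d}$. So $\theta=(r^-/r^+)\,p^{1/(2d)}$ satisfies $\theta\le\min\{1,\lambda/r^+\}$ and $\theta^d=\sqrt p/\kappa$. If $q>\theta/(2d)$, then $p\le\kappa^2\theta^2\le(2\kappa dq)^2$, and we are done.

Suppose that $q\le\theta/(2d)$. For every $i$,
$$(i+1)\Pr[N=i+1]\ge\sum_kq_k\Pr[N=i,\text{ trial }k\text{ fails}]\ge(\lambda-iq)\Pr[N=i].$$
For $i<r^+$, we have $(\lambda-iq)/(i+1)\ge\lambda/r^+-q\ge\theta(1-\frac1{2d})$. Applying this $d$ times gives $\Pr[N=i+d]\ge\frac12\theta^d\Pr[N=i]$ for $r\le i<r+d$.

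Summing over these $i$ yields $p'\ge\frac12\theta^d(p-p')$. Therefore $p\le3p'/\theta^d$, that is, $p^{3/2}\le3\kappa p'$. ∎

**Lemma 10.** *For $m\ge2$, R-WAIT has guarantee $O(\sqrt m\,\Lambda+m^{1/4}\sqrt\nu)$.*

*Proof.* Let $h=\lceil\sqrt m/4\rceil$. By (9), $W_j\ge2t$ implies that $V_j>th/2$, or $F\ge m+h/2$, or $N>m-h$. By (8), Lemma 9 and $N\le F$, the union of the last two events has probability
$$O\Bigl(\min\Bigl\{1,\ \Bigl(\frac{x\,\mathrm{OPT}}{ht^2}\Bigr)^{2/3}+\Bigl(\frac{hx}t\Bigr)^2\Bigr\}\Bigr).$$
Integrating over $t$ and removing the conditioning gives
$$\mathbb E[W_j]=O\Bigl(\mathbb E\bigl[V_j/h+hX_j+\sqrt{X_j\mathrm{OPT}/h}\,\bigr]\Bigr).$$
Sum over $j$, and use Lemma 8 and (7). ∎

The second use of (9) exploits the jobs that are held back.

**Lemma 11.** *For $m\ge16$, R-WAIT has guarantee $O\bigl(\sqrt\nu+(D\nu)^{1/3}+(\sqrt D+D/m)\Lambda\bigr)$.*

*Proof.* Consider $t>x+\sqrt{2x\,\mathrm{OPT}/m}$. Lemma 4(b) then gives $\mathbb E[F]\le2m$. Set
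$$\eta=10^{-4},\qquad u=\min\Bigl\{1,\frac{\eta t}{Dx}\Bigr\},\qquad h=\frac{mu}{12},\qquad z=\min\Bigl\{\frac xt,\frac\eta D\Bigr\}.$$
Call $k\in A$ *safe* if $q_k\le z$, and *risky* otherwise.

Suppose that $W_j\ge2t$, $V_j\le th$ and $F<m+h$. Then (9) and $N\le F$ give $N>m-2h>m/2$ and $R<3h/2$. Hence $W_j\ge2t$ implies one of the following four events. For each, we bound the integral of its probability over $t$.

*Event 1: $V_j>th$.* This requires $t<12V_j/m$ or $t^2<12DxV_j/(\eta m)$. The set of such $t$ has measure $O(\sqrt D\,(x+V_j/m))$.

*Event 2: $F\ge m+h$.* By (8), the probability is at most
$$\min\Bigl\{1,\ \frac{24x\,\mathrm{OPT}}{mt^2}+\frac{24Dx^2\,\mathrm{OPT}}{\eta mt^3}\Bigr\}.$$
The integral is $O\bigl(\sqrt{x\,\mathrm{OPT}/m}+(Dx^2\mathrm{OPT}/m)^{1/3}\bigr)$.

*Event 3: at least $m/4$ safe jobs are long.* We claim that $\lambda:=\sum_{k\text{ safe}}q_k\le4m\sqrt{zD}$. If $D=\nu$, then $\lambda\le nz=mzD$, which suffices because $zD\le\eta$. If $D=1+\Delta$, then for a safe job Cauchy–Schwarz gives
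$$tq_k\le\mathbb E[P_k;P_k\ge t]\le\sqrt{zD}\,\mu_k\le\mu_k/2.$$
Thus $\mathbb E[\min\{P_k,t\}]\ge\mu_k/2$, and $q_k\le2\sqrt{zD}\;\mathbb E[\min\{P_k/t,1\}]$. Summing and using $\mathbb E[F]\le2m$ proves the claim.

By the Chernoff bound and $m\ge16$, the event has probability at most
$$\Bigl(\frac{4e\lambda}m\Bigr)^{m/4}\le\bigl(16e\sqrt{zD}\bigr)^{m/4}\le2^{-m/4}\min\Bigl\{1,\frac{Dx}{\eta t}\Bigr\}^2.$$
The integral is $O(Dx/m)$.

*Event 4: at least $m/4$ risky jobs are long, and $R<3h/2$.* Since $q_k\le x/t$, risky jobs exist only if $z=\eta/D<x/t$. In that case $u=\eta t/(Dx)$, and every risky job has $\mu_k\ge tq_k>ux$.

If $mu\ge1$, then $\mu_k\le x<m\mu_k$. As $t>x$, (6) gives $\Pr[Y_k>x]\ge tq_k/x>u$. The virtual sizes are independent of each other and of the processing times. So, given processing times with at least $m/4$ long risky jobs, $R$ is a sum of independent indicators with mean at least $mu/4=3h$. The Chernoff bound shows that the event has probability at most $e^{-3h/8}=e^{-mu/32}$.

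Whether or not $mu\ge1$, the probability is therefore at most $\exp(1-\eta mt/(32Dx))$. The integral is $O(Dx/m)$.

We add the four integrals and the length of the excluded range of $t$, and remove the conditioning. This gives
$$\mathbb E[W_j]=O\Bigl(\mathbb E\Bigl[\sqrt D\Bigl(X_j+\frac{V_j}m\Bigr)+\frac{DX_j}m+\sqrt{\frac{X_j\mathrm{OPT}}m}+\Bigl(\frac{DX_j^2\,\mathrm{OPT}}m\Bigr)^{1/3}\Bigr]\Bigr).$$
Sum over $j$, and use Lemma 8 and (7). ∎

**Theorem 12.** *For equal weights without preemption, R-WAIT has guarantee $O(\rho^*)$.*

*Proof.* For $m=1$ use Theorem 6, and for $2\le m<16$ use Lemma 10. Both give $O(\sqrt\nu)$. Now let $m\ge16$. Note that $\Lambda=O(\nu^{1/6})$ and $\Lambda=O(\sqrt m)$.

If $m^{1/4}\sqrt\nu\le(D\nu)^{1/3}$, then $D\le\nu$ implies $m^{1/4}\le\nu^{1/6}$. So $\sqrt m\,\Lambda=O(m^{1/4}\sqrt\nu)$, and Lemma 10 gives the claim.

Otherwise $D^{2/3}<\sqrt m\,\nu^{1/3}$, so $D/m\le(D\nu)^{1/3}/\sqrt m$. Also $\sqrt D\le(D\nu)^{1/3}\nu^{-1/6}$. Now Lemma 11 gives the claim. ∎

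For arbitrary distributions and $n\ge m^{5/2}$, we have $\rho^*=\Theta(m^{1/4}\sqrt\nu)$. In this range the means suffice, and randomization is not needed.

**Corollary 13.** *For equal weights without preemption, WAIT has guarantee $O(m^{1/4}\sqrt\nu)=O(\sqrt n/m^{1/4})$ for arbitrary distributions.*

*Proof.* Use Theorem 6 if $m=1$, and Theorem 3 if $\nu<\sqrt m$. Otherwise put $Y_k=\mu_k$ and $X_j=\xi_j+L_j$, and let only the predecessors of $j$ be exceptional. Then $\mathbb E[X_j]\le2c_j$ and $\mathbb E[V_j]\le mc_j$, and (9) holds by (4). The proof of Lemma 10, together with (2), gives the guarantee $O(\nu^{1/3}+\sqrt m+m^{1/4}\sqrt\nu)=O(m^{1/4}\sqrt\nu)$. ∎

### 3.3 Lower bounds

In both constructions, many jobs of length zero are hidden behind a set of visible jobs, the *keys*. The first construction is that of [12] with a better choice of parameters.

**Theorem 14.** *For equal weights and deterministic processing times, with or without preemption, every deterministic online policy has guarantee at least $\sqrt{\nu/2}-\frac32$. Every randomized one has guarantee at least $\frac m{m+1}\bigl(\sqrt{\nu/2}-\frac32\bigr)$.*

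*Proof.* We may assume $\nu>2$. Let $a=\lfloor\sqrt{2\nu}\rfloor$. Take $am$ unit jobs without predecessors, at most $m$ of which are keys. The other $n-am$ jobs have length zero and succeed all keys. Running the keys first shows that $\mathrm{OPT}\le n-am+ma(a+1)/2\le2n$.

Against a deterministic policy, the key is the unit job that it finishes last. The policy then pays at least $(n-am)a\ge n(\sqrt{2\nu}-3)$.

Against a randomized policy, choose $m$ keys uniformly at random. Rank the unit jobs by completion time in the run in which no other job appears. The largest rank of a key has expectation $m(am+1)/(m+1)$, and the job of rank $i$ finishes no earlier than $i/m$. So the hidden jobs appear at expected time at least $am/(m+1)$, which loses only the factor $m/(m+1)$. ∎

The second construction makes the expected number of long jobs slightly larger than $m$. Every online policy is then likely to be blocked before it has started all keys. The success probabilities are graded so that only few jobs are blocked offline.

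**Theorem 15.** *For all $n\ge m$ and $\Delta\in[0,\infty]$, every randomized online policy for equal weights without preemption has guarantee $\Omega(\rho^*)$, even if it knows $n$ and $\Delta$.*

*Proof.* Let $\rho=\min\{(D\nu/12)^{1/3},m^{1/4}\sqrt\nu\}$. If $\rho<\sqrt\nu$, then $\rho^*=O(\sqrt\nu)$, and Theorem 14 together with the trivial bound 1 suffices. Otherwise $\rho=\Theta(\rho^*)$, and $h=n/\rho^2$ lies in $[\sqrt m,m]$.

*The instance.* Starting from $z_0=0$, define
$$q_k=\frac1\rho\max\Bigl\{\Bigl(1+\frac{z_{k-1}}h\Bigr)^{-2},\ \frac hm\Bigr\},\qquad z_k=z_{k-1}+q_k.$$
Stop at the first $r$ with $z_r\ge m+4h$. Since $q_k\le1$, we have $M:=z_r\le m+4h+1\le6m$.

Job $k\le r$ is a *probe*. It has no predecessors, and its length is 1 with probability $q_k$ and 0 otherwise. We have $q_k\ge\nu/\rho^3\ge12/D$. So its squared coefficient of variation $1/q_k-1$ is at most $\Delta$, and $r\le MD/12\le n/2$.

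Each probe $k$ is made a key independently with probability $q_k/h$. The other $n-r$ jobs have length zero and succeed all keys. The expectations below include the choice of keys.

*The online policy.* Run the policy while withholding the hidden jobs. Let $\mathcal A$ be the set of probes started before time 1. This set is independent of the keys, and it contains at most $m$ probes of length 1.

Taken in starting order, the terms of $Z=\sum_{k\in\mathcal A}(q_k-P_k)$ are martingale differences. Hence $\mathbb E[Z^2]\le M\le6h^2$, and so $\Pr[Z\le3h]\ge1/3$. On this event $q(\mathcal A)\le m+3h$, so the probes outside $\mathcal A$ have $q$-values summing to at least $h$. They then include a key with probability at least $1-1/e$.

If they include a key, the true run agrees with this run before time 1, and no hidden job finishes before time 1. The expected cost is thus at least $\frac13(1-1/e)\frac n2\ge n/10$.

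*An offline policy.* First run the keys on one machine. This takes expected time
$$\sum_k\frac{q_k^2}h\le\frac1{h\rho}\Bigl(4\int_0^\infty\Bigl(1+\frac zh\Bigr)^{-2}dz+\frac{Mh}m\Bigr)\le\frac{10}\rho.$$
Here we used that $1+z/h$ varies by a factor of at most two on $[z_{k-1},z_k]$.

Next run the hidden jobs. Then list-schedule the remaining probes in decreasing order of index. In this last phase, probe $k$ waits at most $\lfloor N_k/m\rfloor$, where $N_k=\sum_{k<l\le r}P_l$ has mean $M-z_k$.

Since $1\le h\le m$, we have $\lfloor N_k/m\rfloor\le e^{(N_k-m)/h}$ and $e^{1/h}-1\le1/h+1/h^2$. Therefore
$$\mathbb E\lfloor N_k/m\rfloor\le\exp\Bigl(\frac{M-z_k-m}h+\frac M{h^2}\Bigr)\le e^{11}e^{-z_k/h}.$$
Moreover,
$$\sum_ke^{-z_k/h}\le\rho\sum_kq_k\Bigl(1+\frac{z_{k-1}}h\Bigr)^2e^{-z_k/h}\le\rho\int_0^\infty\Bigl(1+\frac zh\Bigr)^2e^{-z/h}\,dz=5h\rho=\frac{5n}\rho.$$
The expected offline cost is at most $10n/\rho+M+5e^{11}n/\rho$. As $\rho\le\nu$, this is $O(n/\rho)$.

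Comparing the two expectations shows that some fixed set of keys yields the ratio $\Omega(\rho)$. ∎

## 4 Conclusion

We have determined the order of the best guarantee on identical machines for arbitrary and for equal weights, with and without preemption. The variance affects this order only for equal weights without preemption, and only when both $\Delta/\sqrt{n/m}$ and $m$ are large.

Two questions remain. First, R-WAIT uses random bits and the full distributions. We do not know whether $O(\rho^*)$ can be reached for all parameters by a deterministic policy, or from the means alone. Second, where we have the exact deterministic constant, the randomized lower bounds are smaller by the factor $m/(m+1)$. The best randomized constant for fixed $m$ is open.
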